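# Gaussian Ledger: Federated Unlearning with Overlapping Data and Conflicting Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—When several clients hold the same record, one may ask to remove it while another wants to keep it. We determine what this conflict costs in regularized learning with linear losses, and extend the algorithms to smooth convex losses with an additional second-order error. Requests are non-adaptive, and shared randomness is free. Let there be $n$ distinct records, $d$ parameters, $m$ deletions and $S$ stored bits. For one request on the deduplicated union, with the other clients offline, the optimal mean squared error of exact unlearning is $(1+o(1))\,dm/(8nS\ln 2)$ when $dm\ll n$ and $d\ln n\ll S\ll n$. For sequences of requests, we study conflict policies based on the number of holders. Every such policy, except treating copies as unrelated records, forces root mean squared error $\Omega(\sqrt d\,m/(n\sqrt S))$ when $d\le S\lesssim m\lesssim n/d$. This holds for $(\epsilon,\delta)$-unlearning with $\epsilon\le1$ and $\delta\le0.01$, even if the offline clients have unlimited storage. It is tight up to logarithmic factors when $\delta>0$ and $S$ exceeds $d$ by such a factor.**

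***Index Terms*—federated learning, machine unlearning, overlapping data, lower bounds**

## I. Introduction

Certified unlearning asks for an updated model that cannot be distinguished from one retrained without the deleted data. Differential privacy provides this with noise proportional to the deleted fraction $m/n$. A Newton step reduces the noise to order $(m/n)^2$, and the number of values it stores does not grow with the dataset [2], [3].

Xiong, Li and Cai [1] brought this approach to federated learning. In their Appro-Fun algorithm, the requesting client computes the step and the server adds noise. They assume disjoint local datasets, and leave overlapping and correlated data, with the resulting request conflicts, as an open problem.

Under overlap, the requester no longer knows the effect of its own request. If training uses the deduplicated union, withdrawing a record changes the objective only when nobody else holds it. If training counts every copy and a request erases them all, the change depends on how many copies exist. The missing information belongs to clients who are offline. Handing it out during training does not settle the matter, because other clients' requests make it stale.

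We show that these conflicts bring back a first-order error, and we find its size. Requests are non-adaptive throughout, $\epsilon\le1$ and $\delta\le0.01$. The contributions are as follows.

- We propose the Gaussian Ledger, a compressed table of noisy Newton steps whose compression noise also serves as certification noise. For one request, linear losses and $d\ln n\lesssim S\le n$, it unlearns *exactly* with error $O(\sqrt{dm/(nS)})$ (Theorem 1).
- For every policy under which the effect of a request depends on other holders, and for $dm\lesssim n$ and $S\ge d$, we prove a lower bound of order
$$\frac{\sqrt d\;m/n}{\epsilon+\delta+\sqrt{\mathcal I}},\qquad \mathcal I\lesssim m .\tag{1}$$
Here $\mathcal I=mS/n+B$ for one request with $B$ bits of consultation with other clients. For a sequence of requests with unlimited client storage, $\mathcal I=S$ (Theorem 3).
- For linear losses and $\delta>0$, we match (1) up to logarithmic factors, once $S/d$ and any nonzero $B$ exceed such a factor (Corollary 1). For one exact request on the union, we also find the leading constant (Theorem 4).
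- In fixed dimension and at error $n^{-1/2}$, the Newton step supports about $n^{3/4}$ deletions on disjoint data. With a sequence of conflicting requests and polylogarithmic server storage, only about $n^{1/2}$ are possible. Differential privacy already achieves that (Corollary 2).

Section II reviews earlier work and Section III sets up the problem. Section IV gives the algorithms, Section V the lower bounds, and Section VI concludes.

## II. Related Works

Distributional definitions of deletion go back to [4], and the noisy Newton step to [2], [3]. Huang and Canonne [5] bound deletion capacity when no side information is kept. Regehr, Kamath and Lowy [6] give nearly optimal utility bounds for smooth strongly convex losses. Qiao *et al.* [7] precompute one correction vector per record, and our ledger compresses a table of this kind. Storage lower bounds are known for hypothesis classes [8], [9] and for forget-only unlearning [10]. In these works a request identifies the training terms to be removed, which is exactly what fails under overlap. Wei *et al.* [11] study overlap between forgotten and retained clients through memorization. We know of no earlier storage–error characterization of request conflicts.

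The closest mathematical results concern scalar estimation: linear sketches [12], distinct sampling [13], and lower bounds for distinct elements [14], intersection size [15] and correlation [16]. For $d=1$ and constant $\epsilon$, the orders in (1) are the ones familiar from that literature. What is new is the effect of the certificate. It costs a factor $\sqrt d$ that estimation alone does not. It also constrains very short requests when $\epsilon$ is small, and it can be made exact at the optimal rate.

We use several known tools. Channel simulation is from [17], [18], and has been used to compress private mechanisms [19]. Lemma 2 uses the Poisson estimator [20] inside a rejection sampler, as in [21]. The lower bound uses an inequality of Hadar *et al.* [16], and the proof of the constant is related to fingerprinting arguments [22].

## III. Preliminary

There are $K\ge2$ clients holding sets $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$ from a finite universe $\mathcal Z$. Their union has at most $n$ records, where $n\ge\max\{2,d,m\}$ is public. Records carry identifiers, so different records may have the same loss. Let $c(z)$ be the number of holders of $z$.

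A *policy* consists of two functions on $\{0,\dots,K\}$.

- The weight $\psi(c)\in[0,1]$ of a record with $c$ holders. It is nondecreasing, with $\psi(0)=0<\psi(1)$.
- The number $\pi(c)\in\{c-1,0\}$ of copies left after one holder's request. Thus either the requester's copy or all copies are removed. We set $\pi(0)=0$.

A request lowers the weight by $\Delta(c)=\psi(c)-\psi(\pi(c))$. The objective is
$$L_{\mathcal D}(w)=\frac1n\sum_{z}\psi(c(z))\,l(w,z)+\frac12\|w\|^2,\qquad w\in\mathbb R^d,$$
with minimizer $w_{\mathcal D}$. Three policies are of particular interest.

| Policy | $\psi(c)$ | $\pi(c)$ | Meaning |
|---|---|---|---|
| Union | $\min\{c,1\}$ | $c-1$ | a record counts once, as long as anyone keeps it |
| Veto | $c/K$ | $0$ | all copies count, and any holder can erase them |
| Additive | $c\,\psi(1)$ | $c-1$ | copies are treated as unrelated records |

We measure conflict by two gaps:
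$$g_1=\max_{1\le c,c'\le K}|\Delta(c)-\Delta(c')|,\qquad g_2=\max_{2\le c\le K}|\Delta(c)-\Delta(\pi(c))|.$$
Both are at least $1/2$ for the union and veto policies. Moreover, **$g_2=0$ only for additive policies**. Indeed, $\pi(c)=0$ with $c\ge2$ gives $g_2\ge\psi(c)>0$. Otherwise, $g_2=0$ says that $\psi$ has equal increments.

We assume the following for each $z$.

1) **(Convexity and Lipschitz continuity)** $l(\cdot,z)$ is convex and $1$-Lipschitz.
2) **(Smoothness)** Its gradient is $\mu$-Lipschitz and its Hessian is $M$-Lipschitz.

Then $\|w_{\mathcal D}\|\le1$. *Linear losses* are $l(w,z)=-\langle w,x_z\rangle$ with $\|x_z\|\le1$. They describe mean estimation and have $\mu=M=0$.

Throughout, $0\le\epsilon\le1$ and $0\le\delta\le0.01$. The letters $C$ and $\alpha$ denote sufficiently large and sufficiently small absolute constants. Information is measured in nats. We use three known facts.

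**Fact 1** (Gaussian mechanism [23]). *For $\delta>0$ let $\kappa=\min\{\sqrt{2\ln(1.25/\delta)}/\epsilon,\ 1/\delta\}$. The laws $\mathcal N(a,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$ are $(\epsilon,\delta)$-indistinguishable if $\sigma\ge\kappa\|a-b\|$.*

The second option in $\kappa$ holds because their total variation distance is at most $\|a-b\|/\sigma$.

**Fact 2** (Channel simulation [17], [18]). *Let $X_1,X_2,\dots$ be independent with law $Q$, and let $k=\mathrm{KL}(P\|Q)/\ln2<\infty$. A party that knows $P$ can select an index $J$ such that $X_J$ has law exactly $P$. A fixed prefix code describes $J$ in expected $k+2\log_2(k+3)+O(1)$ bits.*

**Fact 3** (Hadar *et al.* [16]). *Alice holds $u\in\{\pm1\}^m$ and Bob holds $y\in\{\pm1\}^m$. The pairs $(u_p,y_p)$ are i.i.d., with uniform marginals and $\mathbb E\,u_py_p=\beta$. For any finite-round protocol with private coins and transcript $\Gamma$,*
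$$\mathrm{KL}\big(P^{\beta}_{\Gamma,y}\,\|\,P^{0}_{\Gamma,y}\big)\le\beta^2 I_\beta(\Gamma;u,y).$$

## IV. Federated Unlearning with Request Conflicts

Let $\mathcal D^u$ be the federated dataset left after applying the policy to the requests.

**Definition 1.** *A scheme with learner $\mathscr A$ is an $(\epsilon,\delta)$-unlearning scheme if, for all fixed datasets and requests, the unlearned model $\tilde w^u$ satisfies*
$$\Pr[\tilde w^u\in F]\le e^\epsilon\Pr[\mathscr A(\mathcal D^u)\in F]+\delta$$
*for every measurable $F$, and likewise with the two models exchanged. It is exact if $\epsilon=\delta=0$. Its error is the worst case of $(\mathbb E\|\mathscr A(\mathcal D)-w_{\mathcal D}\|^2)^{1/2}$ and $(\mathbb E\|\tilde w^u-w_{\mathcal D^u}\|^2)^{1/2}$.*

Training is unrestricted. All parties can read a data-independent random string $R$, which is not charged as storage. Probabilities include the randomness of $R$. Storage is the expected length of a prefix-free string, and includes any stored model. We consider two settings.

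- **One request.** Training leaves meta-data $\mathcal M$ of $S$ bits. A client $j$ requests $\mathcal U\subseteq\mathcal D_j$ with $|\mathcal U|\le m$. The server and this client work from $(\mathcal M,R,\mathcal D_j,\mathcal U)$. They may exchange at most $B$ bits with the other clients, who are treated as one party and may remember anything.
- **Sequential.** Clients may store anything, and the server holds $S$ bits between requests. The requests name at most $m$ records in total. During a request, only the requester and the server are online, and the others learn nothing. A request for an already erased record has no effect. Definition 1 applies to each released model separately.

The *optimal error* for a class of losses is the error of the best scheme on the worst universe and loss in that class.

### A. The Gaussian Ledger

Put $H=\nabla^2L_{\mathcal D}(w_{\mathcal D})\succeq I$ and $\nu=(\mu+M/2)(m/n)^2$. We start with the usual Newton estimate.

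**Lemma 1.** *Suppose each record $z$ loses weight $\Delta_z\in[0,1]$, and at most $m$ of these numbers are nonzero. Let*
$$v_z=\Delta_zH^{-1}\nabla l(w_{\mathcal D},z),\qquad \bar w=w_{\mathcal D}+\frac1n\sum_zv_z .$$
*Then $\|w_{\mathcal D^u}-w_{\mathcal D}\|\le m/n$ and $\|w_{\mathcal D^u}-\bar w\|\le\nu$.*

*Proof.* Write $w=w_{\mathcal D}$, $f=L_{\mathcal D}-L_{\mathcal D^u}$ and $t=H^{-1}\nabla f(w)$. Both $\nabla L_{\mathcal D^u}(w)=-\nabla f(w)$ and $t$ have norm at most $m/n$. Also,
$$\nabla L_{\mathcal D^u}(w+t)=[\nabla L_{\mathcal D}(w+t)-Ht]-[\nabla f(w+t)-\nabla f(w)]$$
has norm at most $\frac M2\|t\|^2+\mu\frac mn\|t\|\le\nu$. Both claims follow because $L_{\mathcal D^u}$ is $1$-strongly convex. □

Storing all the steps $v_z$ takes $nd$ numbers. Storing one *sample* of the steps plus Gaussian noise is much cheaper. Its error also has a known law that does not depend on the overlap pattern. The server can therefore add just enough further noise to match a retrained model.

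**Algorithm 1: Gaussian Ledger**

**Parameters:** $\lambda^2=2n/S$ and $\sigma^2=n^{-4}+m\lambda^2/n^2+\kappa^2\nu^2$. The last term is omitted for linear losses.

**Training executes:**

1. Compute $v_z=\Delta(c(z))H^{-1}\nabla l(w_{\mathcal D},z)$. This is zero outside the union.
2. Use Fact 2 to store one joint sample of independent vectors $\tilde w\sim\mathcal N(w_{\mathcal D},n^{-4}I)$ and $\tilde v_z\sim\mathcal N(v_z,\lambda^2I)$, $z\in\mathcal Z$.
3. Release $\tilde w+\mathcal N(0,(\sigma^2-n^{-4})I)$.

**Server executes on request $\mathcal U$:**

4. Release $\tilde w+\frac1n\sum_{z\in\mathcal U}\tilde v_z+\mathcal N\big(0,(\sigma^2-n^{-4}-|\mathcal U|\lambda^2/n^2)I\big)$.

**Theorem 1.** *Let $Cd\ln n\le S\le n$. For every policy and $\delta>0$, Algorithm 1 is a one-request $(\epsilon,\delta)$-unlearning scheme with storage $S$, with $B=0$, and with error*
$$O\Big(\sqrt{\tfrac{dm}{nS}}+\sqrt d\,\kappa\nu\Big).$$
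*For linear losses it is exact and the second term is absent.*

*Proof.* Let $P$ be the law in line 2. Let $Q$ be the product law with $\tilde w\sim\mathcal N(0,I)$ and $\tilde v_z\sim\mathcal N(0,\lambda^2I)$. Since $\sum_z\|v_z\|^2\le n$,
$$\mathrm{KL}(P\|Q)\le2d\ln n+\frac12+\frac n{2\lambda^2}=2d\ln n+\frac12+\frac S4 .$$
By Fact 2, the storage is at most $S$.

The unlearned model has law exactly $\mathcal N(\bar w,\sigma^2I)$, and the retrained model has law $\mathcal N(w_{\mathcal D^u},\sigma^2I)$. Lemma 1 and Fact 1 give the certificate, and the two laws coincide when $\nu=0$. The error is at most $\sqrt d\,\sigma+\nu$. □

Line 4 needs only the identifiers of the deleted records. The theorem therefore also covers linked, non-identical data, such as all records about one person. It suffices that each of at most $n$ identifiers owns one term of the objective satisfying our assumptions.

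Fact 2 is not computationally efficient, but line 2 has an explicit form if real numbers may be stored. View the table $v\ne0$ as one vector, and let $R_1,R_2,\dots$ be standard Gaussian tables. Put $r_i=\langle R_i,v\rangle/\|v\|$ and draw $\xi\sim\mathcal N(\|v\|/\lambda,1)$. Take the first $k\ge2$ with $\sum_{i\le k}r_i^2\ge\xi^2$, and store a unit vector $a\in\mathbb R^k$ with $\sum_i a_ir_i=\xi$.

The parts of the $R_i$ orthogonal to $v$ are independent of $(r,\xi)$. Hence $\lambda\sum_ia_iR_i\sim\mathcal N(v,\lambda^2I)$. Here $\mathbb Ek=O(S)$, so a request takes $O(mdS)$ expected arithmetic operations.

### B. Consultation and Sequences of Requests

Let $\Lambda=\ln(nK(1+\mu)/\delta)$. In parts (b) and (c) below, the server resolves conflicts only for a random sample of records. It then converts the resulting estimates into an almost exactly Gaussian output.

**Theorem 2.** *For every policy and $\delta>0$, there are $(\epsilon,\delta)$-unlearning schemes with the following errors.*

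*(a) For one request, with $B=0$ and $S\ge Cd\ln n$: $O(\sqrt d\,\kappa\, m/n)$.*

*(b) For one request, with $C\Lambda^2\le B\le m$ and $S\ge Cd^2\Lambda$:*
$$O\Big(\Lambda^{5/2}\frac{\sqrt d\,m}{n\sqrt B}+\sqrt d\,\kappa\nu\Big).$$
*For linear losses, $S\ge Cd\Lambda$ suffices.*

*(c) In the sequential setting, with $Cd\Lambda^2\le S\le m$: the bound in (b) with $S$ in place of $B$.*

The proof is in Appendix A.

## V. Lower Bounds and Optimality

For one request, put $g=g_1$ and $\mathcal I=mS/n+B$. In the sequential setting, put $g=g_2$ and $\mathcal I=S$.

**Theorem 3.** *Suppose $dm\le\alpha n$, $S\ge d$ and $\mathcal I\le\alpha m$. There is a linear loss on which every $(\epsilon,\delta)$-unlearning scheme has error at least*
$$\alpha g\,\frac{\sqrt d\;m/n}{\epsilon+\delta+\sqrt{\mathcal I}} .$$
*The bound holds for the learner's own output. In the sequential setting, two requests suffice.*

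The proof is in Appendix B. The server cannot tell how much a request changes one coordinate of the minimizer. The certificate transfers this uncertainty to the retrained model. That model does not know which coordinate was affected, so it must be noisy in most of them.

The proof uses storage only to bound mutual information. For one request, this is the information in $\mathcal M$ about the other clients' data. For two requests, it is the information the server retains about *which records the first client erased*, given the original data.

Taking the best scheme from Theorems 1 and 2 gives the following.

**Corollary 1.** *Assume the conditions of Theorem 3, with $g>0$ fixed. Let $\delta>0$ and $S\ge Cd\Lambda^2$, and let $B=0$ or $B\ge C\Lambda^2$. In both settings, the optimal error for linear losses equals (1) up to a factor $O(\Lambda^{5/2})$.*

In this range, one bit exchanged after a request is worth about $n/m$ bits stored before it. For exact unlearning, the logarithms can be removed.

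**Theorem 4.** *Consider exact one-request unlearning of linear losses, with $B=0$.*

*(a) If $g_1>0$ is fixed and $Cd\ln n\le S\le\alpha n$, then for every $1\le m\le n$ the optimal error is*
$$\Theta\Big(\sqrt{\min\{1,dm/n\}/S}\Big).$$

*(b) For the union policy, if $dm/n\to0$, $S/n\to0$ and $S/(d\ln n)\to\infty$, the square of the optimal error is*
$$(1+o(1))\,\frac{dm}{8\,nS\ln2}.$$

The proof is in Appendix C. Finally, we state the consequence for the full class of smooth convex losses.

**Corollary 2.** *Fix $d,K,\mu,M$, the policy and $\epsilon\in(0,1]$, and let $\delta=n^{-2}$ and $S\ge Cd\Lambda^2$. Up to logarithmic factors, the largest $m$ with optimal error at most $n^{-1/2}$ is*

- *$\sqrt n+S$ for one request, if $g_1>0$, $B=0$ and $S\le n^{3/4}$;*
- *$\sqrt{nS}$ in the sequential setting, for every non-additive policy, if $S\le\sqrt n$.*

*Proof.* Both values are $O(n^{3/4})$. A suitable polylogarithmic factor below them, $\kappa\nu=o(n^{-1/2})$, and Theorems 1, 2(a) and 2(c) give the required error. A large constant factor above them, Theorem 3 excludes it. □

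Under an additive policy, $\Delta(c)$ is the same for all $c\ge1$, so the requester can compute the step of Lemma 1 from a stored model and Hessian. About $n^{3/4}$ deletions are then possible with polylogarithmic storage.

## VI. Conclusion & Further Work

For linear losses, we have characterized the cost of the request conflicts raised in [1], including the leading constant for one exact request on the union. With offline clients and small server storage, second-order error for sequences of requests survives only under additive policies.

For nonlinear smooth losses, our bounds match only when the Newton remainder is the smaller term. Our certificates cover each released model separately. They do not cover the stored state, or requests chosen after seeing the scheme's randomness. Removing these restrictions, and charging consultation per contacted client, remain open.

## Appendix

### A. Proof of Theorem 2

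**Lemma 2.** *Let $Y_0,Y_1,\dots$ be i.i.d. vectors with unknown mean $\bar w$, and suppose $\Pr[\|Y_0-\bar w\|>t\rho]\le2e^{-t/3}$ for all $t>0$. Let $0<\eta<1$ and $\sigma\ge C\rho\ln^{3/2}(2/\eta)$. From $O(\ln(2/\eta))$ of the $Y_j$, one can generate a sample whose law is within total variation $\eta$ of $\mathcal N(\bar w,\sigma^2I)$.*

*Proof.* Repeat the following trial. Draw $G\sim\mathcal N(0,I)$ and take a $\mathrm{Poisson}(2)$ number of fresh $Y_j$. Let $a_j=\langle G,Y_j-Y_0\rangle/\sigma$, and let $a_j'$ be $a_j$ clipped to $[-1,1]$. With probability $\prod_j(1+a_j')/2$, stop and output $Y_0+\sigma G$.

Condition on $Y_0$. Put $\bar a(G)=\mathbb E[a_1'\mid G,Y_0]$ and $a^*(G)=\langle G,\bar w-Y_0\rangle/\sigma$. Given $G$, a trial succeeds with probability $e^{\bar a(G)-1}\ge e^{-2}$. So the accepted $G$ has density proportional to $\varphi e^{\bar a}$, where $\varphi$ is the standard Gaussian density. The density proportional to $\varphi e^{a^*}$ would give exactly $\mathcal N(\bar w,\sigma^2I)$.

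We have $\int\varphi e^{a^*}\ge1$. If $\|Y_0-\bar w\|\le\sigma$, then also $\|e^{a^*}\|_{L^2(\varphi)}\le e$. In that case the distance between the two laws is at most
$$\int\varphi\,|e^{\bar a}-e^{a^*}|\le\int\varphi\,|\bar a-a^*|\,(e+e^{a^*})\le2e\,\|\bar a-a^*\|_{L^2(\varphi)} .$$
By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\|\bar a-a^*\|_{L^2(\varphi)}^2\le\mathbb E\big[a_1^2\mathbf 1_{|a_1|>1}\big]\le\big(\mathbb Ea_1^4\cdot\Pr[|a_1|>1]\big)^{1/2}.$$

Now $a_1$ is an independent standard normal times $\|Y_1-Y_0\|/\sigma$. For large $C$, the tail assumption gives $\mathbb Ea_1^4\le1$, $\Pr[|a_1|>1]\le(\eta/20)^4$ and $\Pr[\|Y_0-\bar w\|>\sigma]\le\eta/3$. The total distance is therefore at most $2\eta/3$. Except with probability $\eta/3$, the procedure stops within $O(\ln(2/\eta))$ trials and estimates. We abort otherwise. □

*Proof of Theorem 2.* For (a), store only $\tilde w$ from Algorithm 1. Release a sample of $\mathcal N(w_{\mathcal D},(\kappa m/n)^2I)$ both before and after the request, and apply Lemma 1 and Fact 1.

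For (b) and (c), let $1\le s\le m$ and use $R$ to sample each record independently with probability $q=s/m$. With $v_z$ as in Lemma 1, the estimate
$$Y=w_{\mathcal D}+\frac1{nq}\sum_{z\text{ sampled}}v_z$$
has mean $\bar w$. Put $\rho=m/(n\sqrt s)$. The centered summands have norm at most $\rho$ and total variance at most $\rho^2$. The vector Bernstein inequality [24] gives
$$\Pr[\|Y-\bar w\|>t\rho]\le2\exp\big(-t^2/(2+2t/3)\big),$$
which implies the hypothesis of Lemma 2.

Let $\eta=\delta/(Cn^4)$. We need $O(\Lambda)$ independent copies of $Y$. Give records random fingerprints of $O(\Lambda)$ bits. These are distinct on the union except with probability $\eta$.

In (b), the server stores $w_{\mathcal D}$ and $H^{-1}$; for linear losses, $H=I$. It broadcasts the fingerprints of the sampled records of $\mathcal U$ and receives their total numbers of other holders. This determines each sampled $v_z$. The cost is $O(s\Lambda^2)$ bits except with probability $\eta$, in which case we abort. Take $s=\Theta(B/\Lambda^2)$.

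In (c), each client stores the original $c(z)$ and $H^{-1}\nabla l(w_{\mathcal D},z)$ for its records. For each copy of $Y$, the server keeps the running sum. It also keeps a fingerprint and a request counter for each sampled record requested so far. After $j$ earlier requests for $z$, the next one lowers its weight by $\Delta(\pi^j(c(z)))$, so the sums can be updated. The expected storage is $O((d+s)\Lambda^2)$. Take $s=\Theta(S/\Lambda^2)$.

In both cases let $\sigma=C(\rho\Lambda^{3/2}+\kappa\nu)\ge1/n$. Round stored quantities and individual updates deterministically to $O(\Lambda)$ bits per coordinate. This moves the mean by at most $\eta\sigma$ and changes $\rho$ by at most a constant factor.

The learner releases a sample of $\mathcal N(w_{\mathcal D},\sigma^2I)$, and the server applies Lemma 2. Both project their output onto the unit ball, and an abort outputs $0$. The server's output is within total variation $O(\eta)$ of a projected $\mathcal N(\bar w,\sigma^2I)$. Lemma 1 and Fact 1, applied with $\delta/2$, give the certificate. The error is $O(\sqrt d\,\sigma+\nu+\sqrt\eta)$, as claimed. □

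### B. Proof of Theorem 3

Assume $g>0$. In the sequential setting, replace $m$ by $\lfloor m/2\rfloor$, which affects only constants.

*1) Hard datasets.* Let $h=\lfloor n/(2d)\rfloor\ge n/(4d)$. The universe has $d$ blocks of $2h$ records, and records in block $i$ have loss $-w_i$. Thus $nw_{\mathcal D,i}$ is the total weight of block $i$.

We handle records in pairs whose members are labeled $\pm1$. A pair is *fresh* until it is *used* with two signs $u,y$, as follows.

- **One request.** Let $c,c'$ attain $g_1$. In a fresh pair, member $u$ is held by clients $1,\dots,c$ and the other by clients $1,\dots,c'$. Client 1 requests member $y$. The weight lost is $\Delta(c)$ if $y=u$, and $\Delta(c')$ otherwise.
- **Sequential.** Let $c$ attain $g_2$. Both members are held by clients $1,\dots,c$. Client 2 requests member $u$, and later client 1 requests member $y$. The weight lost is $\Delta(c)+\Delta(\pi(c))$ if $y=u$, and $2\Delta(c)$ otherwise.

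Call a used pair *positive* if $y=u$ and *negative* otherwise. The remaining weights $\omega_\pm$ satisfy $|\omega_+-\omega_-|=g$. Up to the order of its members, the holders of a pair depend only on whether it is fresh, positive or negative.

Let $\theta=(\theta_i^+,\theta_i^-)_{i\le d}$. Build block $i$ from $h$ pairs, of which $\theta_i^+$ are positive, $\theta_i^-$ are negative and the rest are fresh. Give the fresh pairs independent uniform signs $u_p$. Name the $2h$ members by an independent uniform bijection $\Pi_i$. Blocks are independent. Call the resulting law $P_\theta$. Under it, $w_{\mathcal D}$ is a function of $\theta$.

Let $\mathcal E$ be the learner's error, and set
$$V_i(\theta)=\frac{n^2}{g^2}\,\mathbb E_{P_\theta}\big(\mathscr A(\mathcal D)_i-w_{\mathcal D,i}\big)^2,\qquad V=\frac{n^2\mathcal E^2}{g^2d}.$$
Then $\frac1d\sum_iV_i(\theta)\le V$ for every $\theta$.

*2) One step.* Fix $i$, and fix $\theta$ with at least $h/2$ fresh pairs in each block. Choose a uniform set $T$ of $m$ fresh pairs in block $i$. Use them with $y_p=u_p$ independently with probability $(1+\beta)/2$. Each requesting client submits its $m$ records together.

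The number $J$ of new positive pairs has law $\mathrm{Bin}(m,(1+\beta)/2)$. Since $\Pi_i$ is uniform, the remaining dataset has law $P_{\theta'}$ given $J$, where $\theta'$ adds $(J,m-J)$ to $\theta_i$.

Let $\mathcal L_\beta$ be the law of the final unlearned model. We claim that, for $0\le\beta\le1$,
$$\mathrm{TV}(\mathcal L_\beta,\mathcal L_{-\beta})\le\beta\sqrt{2\mathcal I_i(\theta)},\qquad\text{where }\ \frac1d\sum_i\mathcal I_i(\theta)\le6\mathcal I .\tag{2}$$

For one request, let $\mathcal D^{(i)}$ be block $i$ of the dataset and put $I_i(\theta)=I(\mathcal M;\mathcal D^{(i)}\mid\mathcal D_1,R)$. Blocks are independent given $(\mathcal D_1,R)$, so
$$\sum_iI_i(\theta)\le I(\mathcal M;\mathcal D\mid\mathcal D_1,R)\le S\ln2 .\tag{3}$$

Reveal $O=(R,\mathcal D_1,\Pi_i,T)$ to Alice and Bob. It is independent of $(u_T,y)$, because client 1 holds both members of every fresh pair. Alice, given $u_T$, samples the rest of the dataset, runs training and sends $\mathcal M$. Bob, given $y$, plays the server and client 1. Alice plays the other clients during consultation.

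The bits $u_p$ are independent, and $T$ contains each with probability at most $2m/h$. Shearer's inequality gives
$$I(\mathcal M;u_T\mid O)\le\frac{2m}h\,I(\mathcal M;u\mid R,\mathcal D_1,\Pi_i)\le\frac{2m}h\,I_i(\theta).$$
The last step holds because $\mathcal M$ depends on $(\Pi_i,u)$ only through $\mathcal D^{(i)}$. Also, $\mathcal M$ is independent of $y$ given $(u_T,O)$. Hence, for every $\beta$, the transcript satisfies
$$I(\Gamma;u_T,y\mid O)\le\mathcal I_i(\theta):=\frac{2m}hI_i(\theta)+B\ln2 .$$
By (3), the average of $\mathcal I_i(\theta)$ over $i$ is at most $6\mathcal I$.

In the sequential setting, let $O$ also contain the whole dataset and all training coins. These are independent of $(u_T,y)$. Alice processes the first request and sends the server's state. Bob processes the second. We may take $\mathcal I_i(\theta)=S\ln2$.

In either case, Fact 3 applied conditionally on $O$ gives $\mathrm{KL}(\mathcal L_{\pm\beta}\|\mathcal L_0)\le\beta^2\mathcal I_i(\theta)$. Pinsker's inequality and the triangle inequality prove (2).

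*3) Many steps.* Put
$$\gamma=\epsilon+100\delta+700\sqrt{\mathcal I},\quad\beta=\min\Big\{1,\frac1{700\sqrt{\mathcal I}}\Big\},\quad k=\max\{1,\lfloor1/\gamma\rfloor\},\quad W=km .$$
Then $k\epsilon\le1$, $k\delta\le0.01$, $7k\beta\sqrt{\mathcal I}\le0.01$ and $\beta k\ge1/(2\gamma)$. Since $\mathcal I\ge dm/n$ and $dm\le\alpha n$, we also have $W\le m+\sqrt{mn/d}\le h/8$.

Draw $i$ uniformly. Draw each $\theta_j$, $j\ne i$, uniformly from $\{0,\dots,2W-1\}^2$, and draw $s$ uniformly from $\{0,\dots,W-1\}^2$. In hybrid $r\in\{0,\dots,k\}$, set
$$\theta_i=s+\sum_{t=1}^k(J_t,\,m-J_t).$$
Here the $J_t$ are independent binomials with $m$ trials. The success probability is $(1+\beta)/2$ for $t\le r$ and $(1-\beta)/2$ for $t>r$.

With all these increments, or with one omitted, $(i,\theta)$ has density at most $4$ relative to the uniform law on $[d]\times\{0,\dots,2W-1\}^{2d}$. Therefore $\mathbb EV_i(\theta)\le4V$ and $\mathbb E\,\mathcal I_i(\theta)\le24\mathcal I$.

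Let $J=\sum_tJ_t$. For a number $a(s)$ depending only on $s$,
$$nw_{\mathcal D,i}=a(s)+(\omega_+-\omega_-)(J-W/2).$$
For a model $w$, put $X(w)=(nw_i-a(s))/(\omega_+-\omega_-)$. Let $F_r=\Pr[X(\mathscr A(\mathcal D))>0]$ in hybrid $r$, with $\mathcal D\sim P_\theta$.

To compare hybrids $r-1$ and $r$, condition on all parameters except the $r$th increment. Realize that increment by the requests of step 2. The certificate, then (2), then the certificate again give
$$F_r\le e^{2\epsilon}\big(F_{r-1}+7\beta\sqrt{\mathcal I}+2\delta\big).$$
Thus $F_k\le e^2(F_0+0.03)\le7.4F_0+0.23$.

In the first and last hybrids, $J-W/2$ has mean $\mp\beta W/2$ and variance $W(1-\beta^2)/4$. Markov's inequality for the squared deviation of $X$ from this mean bounds both $F_0$ and $1-F_k$ by
$$f=\frac{2(1-\beta^2)}{\beta^2W}+\frac{32V}{\beta^2W^2}.$$
It follows that $f\ge0.09$. The first term vanishes if $\beta=1$. Otherwise it is at most $2\cdot700^2\,\mathcal I/m\le0.04$. Hence
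$$V\ge\frac{\beta^2W^2}{640}\ge\frac{m^2}{2560\,\gamma^2}.$$
Since $\mathcal E=g\sqrt{dV}/n$, this proves the theorem. □

### C. Proof of Theorem 4

*1) Part (a).* For the lower bound, apply Theorem 3 with $\epsilon=\delta=0$ and request size $\min\{m,\lfloor\alpha n/d\rfloor\}$. In view of Theorem 1, it remains to attain error $O(1/\sqrt S)$.

Let $q=S/(2n)$, and let $R$ supply independent uniform numbers $r_z\in[0,1]$. Round the coordinates of $x_z$ toward zero to multiples of $n^{-2}$, obtaining $\hat x_z$. The learner outputs and stores
$$\frac1{nq}\sum_z\mathbf 1[r_z<q\psi(c(z))]\,\hat x_z .$$
This takes $O(d\ln n)$ bits. Its variance is at most $2/S$ and its bias at most $\sqrt d/n^2$.

For each $z$ in the union with $r_z<q$, the server also needs the bit
$$\mathbf 1[q\psi(\pi(c(z)))\le r_z<q\psi(c(z))].$$
Apply Fact 2 with $Q$ uniform on $\{0,1\}^{\mathcal Z}$, and with $P$ equal to $Q$ conditioned on these bits. The expected divergence is at most $S/2$ bits, so the total storage is at most $S$.

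On a request, the server subtracts $\hat x_z/(nq)$ for each $z\in\mathcal U$ with $r_z<q$ and stored bit $1$. This reproduces the learner's output on $\mathcal D^u$ exactly.

*2) Upper bound in (b).* Store $\tilde w$ as in Algorithm 1, together with a scalar ledger $\tilde s_z\sim\mathcal N(s_z,\lambda^2)$. Here $s_z=\Delta(c(z))-\frac12\in\{\pm\frac12\}$ on the union, and $s_z=0$ elsewhere. The ledger's divergence from the centered law is at most $n/(8\lambda^2)$. By Fact 2, we may take $\lambda^2=(1+o(1))\,n/(8S\ln2)$.

On request $\mathcal U$, release
$$\tilde w-\frac1n\sum_{z\in\mathcal U}\Big(\tilde s_z+\frac12\Big)x_z+\mathcal N\Big(0,\ \frac{\lambda^2}{n^2}\Big(mI-\sum_{z\in\mathcal U}x_zx_z^\top\Big)\Big).$$
The covariance is positive semidefinite. The output has law $\mathcal N(w_{\mathcal D^u},(n^{-4}+m\lambda^2/n^2)I)$. Let the learner release the output for the empty request. The scheme is then exact and has the claimed squared error.

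*3) Lower bound in (b).* Use $P_\theta$, $V$ and $I_i(\theta)$ from Appendix B, with $c=1$, $c'=2$ and $g=1$. We must show $V\ge(1-o(1))\,mn/(8S\ln2)$. We may assume $V\le mn/S$, which gives $\sqrt V=o(h)$.

Fix a small $\zeta>0$ and let $W=\lfloor\zeta h\rfloor$, so that $m=o(W)$. Write $\operatorname{avg}$ for the uniform average over $i$ and $\theta\in\{0,\dots,W-1\}^{2d}$. Choose a cutoff $\chi:\mathbb Z^2\to[0,1]$ that vanishes outside $\{0,\dots,W-m-1\}^2$, is $O(1/(\zeta W))$-Lipschitz, and has $\operatorname{avg}\chi(\theta_i)\ge1-O(\zeta)$. A product of two trapezoidal functions will do.

In block $i$, client 1 holds $a=h-\theta_i^+$ records alone and shares $b=h-\theta_i^-$ records. Put $N=a+b$ and $p=a/N$. Let the client request a uniform $m$-subset of these $N$ records, of which $J$ are unshared. Define
$$Z=J-mp,\qquad E=n(\tilde w^u_i-w_{\mathcal D^u,i}),\qquad X=E-Z=n(\tilde w^u_i-w_{\mathcal D,i})+mp .$$
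The hypergeometric variance formula gives
$$\mathbb E[EZ]-\mathbb E[XZ]=\mathbb EZ^2=mp(1-p)\frac{N-m}{N-1}\ge(1-O(\zeta))\frac m4 .\tag{4}$$
We bound the two terms on the left after multiplying by $\chi(\theta_i)$ and averaging.

*The first term.* Given $J$, the remaining dataset has law $P_{\theta'}$, where $\theta'_i=\theta_i+(J,m-J)$. By exactness, $E$ then has the law of the learner's scaled error under $P_{\theta'}$.

Group the terms of the average by $\theta'$, whose counts are $a'=a-J$ and $b'=b-m+J$. The transition with $J=j$ has weight
$$\binom{a'+j}{j}\binom{b'+m-j}{m-j}\Big/\binom Nm .$$
We may include all $0\le j\le m$, because $\chi$ vanishes at invalid starting points. These weights sum to $(N+1)/(N+1-m)=1+o(1)$. After normalization, they form the beta-binomial law with parameters $(m;a'+1,b'+1)$. Under this law, $\operatorname{Var}J\le m$, and $Z=(1-m/N)J-ma'/N$ has mean
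$$\frac mN\cdot\frac{b'-a'}{N-m+2},$$
which is at most $m/N$ in absolute value.

Since $\chi$ is Lipschitz in $j$, its covariance with $Z$ is $O(m/(\zeta W))$. So $\chi Z$ has mean $O(m/(\zeta^2h))$ for every $\theta'$. The conditional mean of $E$ depends only on $(i,\theta')$ and has absolute value at most $\sqrt{V_i(\theta')}$. Therefore
$$\big|\operatorname{avg}\chi\,\mathbb E[EZ]\big|=O\Big(\frac{m\sqrt V}{\zeta^2h}\Big)=o(m),\qquad\operatorname{avg}\chi\,\mathbb EE^2\le(1+o(1))V .\tag{5}$$

*The second term.* For each of the $N$ records, let $\phi_z$ indicate that it is unshared, and put $\bar\phi_z=\mathbb E[\phi_z\mid\mathcal M,\mathcal D_1,R]$. For fixed $(i,\theta)$, the variable $X$ is a function of $(\mathcal M,\mathcal D_1,R,\mathcal U)$ and fresh coins. Hence
$$\mathbb E[XZ]=\mathbb E[X\bar Z],\qquad\bar Z=\sum_{z\in\mathcal U}(\bar\phi_z-p).$$

Since $\sum_z(\bar\phi_z-p)=0$ and $\mathcal U$ is uniform,
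$$\mathbb E\bar Z^2\le\frac mN\sum_z\mathbb E(\bar\phi_z-p)^2\le\frac m{2N}\sum_zI(\mathcal M;\phi_z\mid\mathcal D_1,R)\le\frac m{2N}\big(I_i(\theta)+\ln(N+1)\big).$$
The middle step is Pinsker's inequality. For the last step, given $\mathcal D_1$ the string $\phi$ is uniform among those with $a$ ones. Its entropy $\ln\binom Na$ is within $\ln(N+1)$ of the sum of its marginal entropies.

By (3) and $d\ln n=o(S)$, we obtain $\operatorname{avg}\mathbb E\bar Z^2\le(1+O(\zeta))\,mS\ln2/(2n)$. Combining this with (4), (5) and Cauchy–Schwarz yields
$$(1-O(\zeta))\frac m4\le\big(\sqrt V+\sqrt m\big)\sqrt{\frac{mS\ln2}{2n}}+o(m).$$
The contribution of $\sqrt m$ is $o(m)$ because $S=o(n)$. Thus $V\ge(1-O(\zeta)-o(1))\,mn/(8S\ln2)$. Letting $\zeta\to0$ completes the proof. □
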